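\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts,bm}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cost}{\mathsf{c}}
\newcommand{\gs}{\mathsf{g}}
\newcommand{\un}{\mathsf{u}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\title{\LARGE\bf
A Sharp Threshold for Uniform Transport Certificates under Reversible Switching with Mode-Dependent Diffusivity}
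\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast state-dependent switching can make every transport certificate arbitrarily slow while the laws keep converging at a fixed rate. We study normally reflected switching diffusions on a compact convex $C^2$ domain of $\R^n$ in which mode $i$ has its own scalar diffusivity $\nu_i>0$. The jump rates are bounded below and satisfy detailed balance for a fixed positive $C^2$ profile $\pi(x)$. Their size and Lipschitz constants are unrestricted. Convergence in total variation is uniform over this class. We prove that constant-one contraction, in a cost that may depend on the jump rates, holds at a uniform rate if and only if $n\Var_{\pi(x)}(\sqrt\nu)<2\,\E_{\pi(x)}\nu$ at some point $x$. For two equally likely modes with diffusivities $1$ and $4$, this means $n\le19$. Sufficiency rests on a conserved flux into the diagonal, and necessity on jump clocks with widely separated speeds. The second mechanism also gives a smooth $\varsigma:\R^3\to[1,10]$, with no bound on its derivatives, for which $\mathrm dX=\varsigma(X)\,\mathrm dW$ forgets its starting point in total variation but has no successful co-adapted coupling from distinct points.
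\end{abstract}

\section{Introduction}

In a switching diffusion, a finite-state mode selects the coefficients of a stochastic differential equation, and the position may in turn set the jump rates. Exponential convergence in Wasserstein distance is known when the modes contract individually \cite{blmz} or on average \cite{cloez,shao}. Zhu and Zhang \cite{zz} gave a computable sufficient condition for the stronger estimate
\begin{equation}
 \cW_{\cost}(\mu P_t,\tilde\mu P_t)\le e^{-\eta t}\cW_{\cost}(\mu,\tilde\mu),\qquad t\ge0,
 \label{eq:goal}
\end{equation}
for a mode-weighted cost $\cost$ on a convex domain with reflection. Their argument needs a diffusivity common to all modes, so that the noise cancels between two copies. Their condition also contains a penalty proportional to the Lipschitz constants of the rates. They observe that mode-dependent noise calls for another geometry or another coupling.

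The natural candidate is coupling by reflection \cite{lr,chenli}. It yields contraction in concave costs \cite{eberle} and has been combined with mode switching \cite{chae}. If the two copies have different diffusivities, however, noise remains in the $n-1$ directions transverse to their separation and pushes them apart. Coupling proofs of regularity therefore restrict the oscillation of the diffusion coefficient \cite{porretta,arroyo}, although the Krylov-Safonov estimate needs no such restriction \cite{ks}. Markovian couplings are known to be slower than the true convergence in some problems, including examples of reflected motion and finite chains \cite{bk,kumar} and kinetic diffusions \cite{banerjee,bourabee}. Those results do not decide whether unequal diffusivities obstruct \eqref{eq:goal} for every cost.

We settle this question for scalar diffusivities and reversible switching. Fix the domain, the drifts, the diffusivities $\nu_i$, and the equilibrium $\pi(x)$ of the mode at frozen position $x$. Let the rates range over all Lipschitz families that are reversible for $\pi(x)$ and obey a fixed positive lower bound. Put
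\begin{equation}
 \Theta(x)=2\,\E_{\pi(x)}\nu-n\Var_{\pi(x)}(\sqrt\nu).
 \label{eq:theta}
\end{equation}
If $\Theta$ is positive somewhere, Theorem~\ref{thm:main} gives one $\eta>0$ at which every system in the class satisfies \eqref{eq:goal} in some continuous metric. No contraction of the drifts is assumed. If $\Theta\le0$ everywhere, the best rate over all costs has infimum zero. In both cases the laws converge in total variation at a uniform exponential rate.

The threshold has a simple interpretation. Suppose the two modes were independent samples from $\pi$, refreshed infinitely fast. Under reflection coupling the separation would then be a Bessel process, with dimension below two exactly when $\Theta>0$. For sufficiency we cannot average in this way, because the rates may vary on every spatial scale. Instead we use a flux identity for the weight $\|x-y\|^{2-n}$, from which the rates cancel exactly. An induction on the set of modes, using Nash's heat-kernel method \cite{nash,fs}, then turns a meeting of positions into a meeting of hybrid states.

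For necessity, we give different regions very different switching speeds. A perturbed test function \cite{psv} shows that no co-adapted coupling can then keep the two modes correlated, and a logarithmic barrier with an image term keeps the copies apart. The same idea applies without switching. For $n\ge3$ and a sufficiently large ellipticity ratio, Theorem~\ref{thm:plain} constructs a smooth, driftless, uniformly elliptic diffusion on $\R^n$ with no successful co-adapted coupling. To our knowledge, both this example and the threshold are new.

\section{Reflected Switching Diffusion with Mode-Dependent Diffusivity}

\subsection{Hybrid state process}

Let $\Omega\subset\R^n$ be compact and convex, with nonempty interior, $C^2$ boundary, and outward normal $\boldsymbol n$. Write $\M=\{1,\ldots,M\}$ and $\X=\Omega\times\M$. The process $Z_t=(X_t,\sigma_t)$ satisfies
\begin{equation}
 \dd X_t=f_{\sigma_t}(X_t)\dd t+\sqrt{2\nu_{\sigma_t}}\dd W_t-\boldsymbol n(X_t)\dd K_t,
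 \label{eq:sde}
\end{equation}
where $K$ is the boundary regulator. The mode jumps from $i$ to $j\ne i$ at rate $\lambda_{ij}(X_t)$.

\begin{assumption}[Fixed data and admissible rates]
\label{ass:data}
The drifts $f_i$ are Lipschitz, and $\nu_1,\ldots,\nu_M,\gamma$ are positive constants. The probability vector $\pi(x)$ has positive entries and is $C^2$ in a neighborhood of $\Omega$. The class $\cR$ consists of all Lipschitz rate families $\lambda$ such that, for $i\ne j$ and $x\in\Omega$,
\begin{equation}
 \pi_i(x)\lambda_{ij}(x)=\pi_j(x)\lambda_{ji}(x),\quad
 \lambda_{ij}(x)\ge\gamma\pi_j(x).
 \label{eq:class}
\end{equation}
\end{assumption}

For two modes, the first condition only fixes the ratio $\lambda_{12}/\lambda_{21}$. Interlacing reflected diffusions \cite{tanaka} with the bounded jump clocks gives a unique solution and a Feller semigroup $P_t$. We write
\begin{equation*}
 s_i=\sqrt{\nu_i},\quad \bar s(x)=\sum_i\pi_i(x)s_i,\quad
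 \bar\nu(x)=\sum_i\pi_i(x)\nu_i,
\end{equation*}
so that $\Theta=n\bar s^2-(n-2)\bar\nu$. Positive constants $c,C$ may depend on the fixed data and on stated parameters. They never depend on the rates unless written $C_\lambda$.

\subsection{Uniform convergence of the laws}

The \emph{reference process} is \eqref{eq:sde} with $f_i$ replaced by $\nu_i\nabla\log\pi_i$. Its semigroup $P_t^\circ$ is symmetric for the probability measure $m(\mathrm dx,i)=\pi_i(x)\dd x/|\Omega|$.

We shall change drifts by Girsanov's theorem. Such a change leaves the jump intensities unchanged. If $D$ is the density of the new law $\mathbb P$ with respect to the old law $\mathbb P^\circ$, then Cauchy-Schwarz gives
\begin{equation}
 \mathbb P(A)\ge\mathbb P^\circ(A)^2/\E^\circ[D^{-1}].
 \label{eq:girsanov}
\end{equation}
For a bounded shift over a bounded time interval, the moments of $D$ and $D^{-1}$ are bounded independently of the rates.

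\begin{proposition}[Uniform mixing]
\label{prop:mixing}
There is $T_0>0$ such that, for all $\lambda\in\cR$, $z,\tilde z\in\X$, and Borel $A\subset\X$,
\begin{gather}
 P^\circ_{T_0}(z,A)\ge\tfrac12m(A),\qquad P_{T_0}(z,A)\ge c\,m(A)^2,
 \label{eq:doeblin}\\
 \|\delta_zP_t-\delta_{\tilde z}P_t\|_{\rm TV}\le Ce^{-ct},\qquad t\ge0.
 \label{eq:tv}
\end{gather}
\end{proposition}

\begin{proof}
The Dirichlet form of $P_t^\circ$ is
\begin{equation*}
 \int_\X\Big[\nu_i\|\nabla\varphi_i\|^2+\frac12\sum_{j\ne i}\lambda_{ij}(\varphi_j-\varphi_i)^2\Big]\dd m.
\end{equation*}
It dominates the form with rates $\gamma\pi_j$. It therefore satisfies Poincar\'e and Nash inequalities with constants independent of $\lambda$. The Nash inequality bounds the kernel at a fixed time \cite{nash}, and the Poincar\'e inequality then gives $\sup|p_t^\circ-1|\le Ce^{-ct}$ for $t\ge1$. This proves the first bound in \eqref{eq:doeblin}, and \eqref{eq:girsanov} gives the second.

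Let $g$ be the $m$-density of $P_{T_0}(z,\cdot)$. The second bound, applied to $A=\{g<c/4\}$, gives $m(A)\le1/4$. Any two such densities are thus at least $c/4$ on a common set of measure at least $1/2$. Iterating this overlap proves \eqref{eq:tv}.
\end{proof}

\section{Transport Certificates and Co-Adapted Couplings}

A \emph{cost} is a bounded lower semicontinuous function $\cost:\X^2\to[0,\infty)$ that vanishes exactly on the diagonal. It need not be a metric, so the costs of \cite{zz} are included. Let $\cW_{\cost}(\mu,\tilde\mu)$ be the infimum of the mean cost over all transport plans. We call $\cost$ a \emph{certificate at rate $\eta$} if \eqref{eq:goal} holds for all $\mu,\tilde\mu$, and define
\begin{equation*}
 \eta_\star(\lambda)=\sup\{\eta\ge0:\text{there is a certificate at rate }\eta\}.
\end{equation*}

A coupling $(Z,\tilde Z)=((X,\sigma),(Y,\tilde\sigma))$ is \emph{co-adapted} if each copy is Markov with semigroup $P_t$ relative to the joint filtration $(\mathcal F_t)$. Martingales of either copy are then $(\mathcal F_t)$-martingales. In particular, each mode keeps its jump intensities, and the driving Brownian motions satisfy
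\begin{equation}
 \dd\langle W,\tilde W\rangle_t=\Gamma_t\dd t,\qquad\|\Gamma_t\|_{\rm op}\le1.
 \label{eq:cross}
\end{equation}
Simultaneous jumps are allowed. Conversely, two solutions on a common filtered space form a co-adapted coupling.

We write $\tau=\inf\{t:Z_t=\tilde Z_t\}$ and call the coupling \emph{successful} if $\tau<\infty$ almost surely. We also use the notation $r=\|x-y\|$, $r_t=\|X_t-Y_t\|$, and $\tau_\eps=\inf\{t:r_t\le\eps\}$.

\begin{lemma}[From certificates to couplings]
\label{lem:tocoupling}
If $\cost$ is a certificate at rate $\eta$, then from every $(z,\tilde z)$ there is a co-adapted coupling with $\E\,\cost(Z_t,\tilde Z_t)\le e^{-\eta t}\cost(z,\tilde z)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
For $h=2^{-k}$, select an optimal plan between $\delta_zP_h$ and $\delta_{\tilde z}P_h$ measurably in $(z,\tilde z)$ \cite[Ch.~7]{bs}. Fill in each path on $[0,h]$ by its conditional law given its endpoints, and iterate. The cost bound and the joint Markov property hold at multiples of $h$.

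The two path marginals do not depend on $k$. Hence a subsequence converges in the product of the Skorokhod spaces, and evaluation at a fixed time is almost surely continuous under the limit. Lower semicontinuity preserves the cost bound at dyadic times. For dyadic $s<t$, the Feller property preserves
\begin{equation*}
 \E[\varphi(Z_t)\Psi]=\E[P_{t-s}\varphi(Z_s)\Psi]
\end{equation*}
and its counterpart for $\tilde Z$. Here $\varphi$ is continuous, and $\Psi$ is a continuous function of the pair at finitely many dyadic times up to $s$. Right continuity and Fatou's lemma extend both conclusions to all times.
\end{proof}

\begin{lemma}[From couplings to certificates]
\label{lem:tometric}
Let $\eta>0$. Suppose that from every pair of states there is a co-adapted coupling with $\E e^{\eta\tau}\le2$. Then some continuous metric on $\X$ is a certificate at rate $\eta$.
\end{lemma}

\begin{proof}
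We may let the copies move together after $\tau$. Let $v(z,\tilde z)\le1$ be the infimum of $\E(e^{\eta\tau}-1)$ over such co-adapted couplings.

We first show that $v$ tends to zero uniformly at the diagonal. Start in a common mode $i$, and use reflection coupling until the first jump or time $h$. By convexity, the boundary terms do not increase the separation. Thus, until the copies meet, $r_t\le r_0+Ct+\sqrt{8\nu_i}\,B_t$ for a scalar Brownian motion $B$. The probability that this attempt fails is at most $C_\lambda h+o(1)$ as $r_0\to0$. After a failure, use the assumed coupling. Letting $r_0\to0$ and then $h\to0$ proves the claim.

Let $\Phi$ be the set of $\varphi\in C(\X)$ with $\varphi(z)-\varphi(\tilde z)\le v(z,\tilde z)$ for all $z,\tilde z$, and put
\begin{equation*}
 d(z,\tilde z)=\sup_{\varphi\in\Phi}[\varphi(z)-\varphi(\tilde z)]\le v(z,\tilde z).
\end{equation*}
This is a continuous pseudometric whose $1$-Lipschitz functions are exactly $\Phi$. For $\varphi$ in the domain of the generator $\mathcal A$, Dynkin's formula gives
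\begin{equation*}
 \varphi(z)-\varphi(\tilde z)\le2\|\mathcal A\varphi\|_\infty\,v(z,\tilde z)/\eta.
\end{equation*}
The domain is dense in $C(\X)$, so $d$ separates points.

Given $\mathcal F_t$, the future of a co-adapted coupling is almost surely a co-adapted coupling from $(Z_t,\tilde Z_t)$. Hence, for $\varphi\in\Phi$,
\begin{align*}
 P_t\varphi(z)-P_t\varphi(\tilde z)
 &\le\E\big(e^{\eta(\tau-t)^+}-1\big)\\
 &\le e^{-\eta t}\E(e^{\eta\tau}-1).
\end{align*}
Taking the infimum shows that $e^{\eta t}P_t\varphi\in\Phi$. Kantorovich-Rubinstein duality \cite{villani} now gives \eqref{eq:goal} for $d$.
\end{proof}

\section{Threshold for Uniform Contraction}

Subsections \ref{sub:local}-\ref{sub:modes} construct a coupling when $\Theta$ is positive somewhere. Subsections \ref{sub:clocks} and \ref{sub:barrier} supply the obstruction in the opposite case.

\subsection{Local models}
\label{sub:local}

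Fix an interior point $x_0$ with $\Theta(x_0)>0$, and put $q=\pi(x_0)$. Call a nonempty set $S\subset\M$ \emph{favorable} if
\begin{equation}
 n\frac{(\sum_{i\in S}q_is_i)^2}{\sum_{i\in S}q_i}-(n-2)\sum_{i\in S}q_i\nu_i>0.
 \label{eq:favorable}
\end{equation}
The full set and all singletons are favorable. By Cauchy-Schwarz, the left side is subadditive over disjoint unions. Consequently, \emph{whenever a favorable set is split into two parts, at least one part is favorable.}

For $\varrho\in(0,1)$, define
\begin{equation*}
 J_{ij}=2n\varrho s_is_j-(n-2)(\nu_i+\nu_j).
\end{equation*}
Fix $\varrho$ close to $1$ and then $0<\delta_0<\min_iq_i/2$ small enough that
\begin{equation}
 \sum_{i,j\in S}w_iw_jJ_{ij}\ge c
 \label{eq:positiveflux}
\end{equation}
for every favorable $S$ and all numbers $w_i$ with $|w_i-q_i|\le\delta_0$.

A \emph{local model on $S$} is a process on $\R^n\times S$ with generator
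\begin{equation*}
 \nu_iw_i^{-1}\dv(w_i\nabla\varphi_i)+\sum_{j\in S\setminus\{i\}}\lambda_{ij}(\varphi_j-\varphi_i).
\end{equation*}
The weights $w_i\in C^2(\R^n)$ satisfy $|w_i-q_i|\le\delta_0$ and $\|\nabla w_i\|,\|\nabla^2w_i\|\le1$. The rates are nonnegative, bounded, and Lipschitz, with $w_i\lambda_{ij}=w_j\lambda_{ji}$. No positive lower bound is imposed on them.

This class is preserved by restriction to a subset of $S$. It is also preserved by \emph{zooming at $(x,\ell)$}, for $0<\ell\le1$, which replaces the coefficients by $w_i(x+\ell\,\cdot)$ and $\ell^2\lambda_{ij}(x+\ell\,\cdot)$. Zooming rescales space by $\ell$ and time by $\ell^2$.

Let $B_R$ be the closed ball of radius $R$ about the origin, and let $\un_S$ be the uniform law on $B_1\times S$. A co-adapted coupling is \emph{elliptic} if $\|\Gamma_t\|_{\rm op}\le\varrho$ before $\tau$.

We concatenate couplings in the following way. If the current law of the pair dominates $c$ times the initial law of a given coupling, we follow that coupling conditioned on its starting point. This retains at least $c$ times its success probability.

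\subsection{Flux into the diagonal}

\begin{lemma}[Meeting of positions]
\label{lem:flux}
There are $p_1,T_1>0$ with the following property. Every local model on a favorable set $S$ has an elliptic coupling, started from $\un_S\otimes\un_S$, whose positions meet by time $T_1$ with probability at least $p_1$.
\end{lemma}

\begin{proof}
Put $u=x-y$ and $e=u/r$. Until the positions meet, use independent jump clocks and
\begin{equation*}
 \dd\tilde W=\varrho(I-2ee^\top)\dd W+\sqrt{1-\varrho^2}\dd W',
\end{equation*}
where $W'$ is independent of $W$. Let $\cL_{ij}$ be the generator of $(X,Y)$ in modes $(i,j)$. On $\{r\ge\eps\}$ it is uniformly elliptic with Lipschitz coefficients. By Schauder theory \cite{gt}, the function
\begin{equation*}
 h_{ij}(x,y)=\E_{(x,i),(y,j)}e^{-\tau_\eps}
\end{equation*}
is $C^2$ up to $\{r=\eps\}$ and satisfies
\begin{align}
 (\cL_{ij}-1)h_{ij}&+\sum_{k\ne i}\lambda_{ik}(x)(h_{kj}-h_{ij})\notag\\
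 &+\sum_{k\ne j}\lambda_{jk}(y)(h_{ik}-h_{ij})=0.
 \label{eq:hitting}
\end{align}
Moreover, $0\le h\le1$, with $h=1$ on $\{r=\eps\}$.

In the coordinates $(x,u)$, the matrix $A_{ij}$ of second-order coefficients of $\cL_{ij}$ depends only on $e$. Its $uu$-block is
\begin{equation*}
 a_{ij}=(\nu_i+\nu_j)I-2\varrho s_is_j(I-2ee^\top).
\end{equation*}
We have $\dv(r^{2-n}I)=(2-n)r^{1-n}e$ and $\dv(r^{2-n}ee^\top)=r^{1-n}e$. Therefore, for $r>0$,
\begin{equation}
 \dv_u(r^{2-n}a_{ij})=J_{ij}r^{1-n}e,\qquad \dv_u(r^{1-n}e)=0.
 \label{eq:flux}
\end{equation}

Fix a smooth $\zeta(x,y)\ge0$ supported inside $B_1\times B_1$, with $\zeta(0,0)>0$, and set
\begin{equation*}
 \omega_{ij}=\zeta(x,y)w_i(x)w_j(y)r^{2-n}.
\end{equation*}
In the formal adjoint $(\cL_{ij}^*-1)\omega_{ij}$, the only term that could have order $r^{-n}$ has two $u$-derivatives falling on $r^{2-n}a_{ij}$. It vanishes by \eqref{eq:flux}. Thus
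\begin{equation}
 |(\cL_{ij}^*-1)\omega_{ij}|\le Cr^{1-n}\ind_{B_1\times B_1}.
 \label{eq:adjoint}
\end{equation}

Multiply \eqref{eq:hitting} by $\omega_{ij}$ and sum over $i,j$. Detailed balance cancels both jump sums at every $(x,y)$. Now integrate by parts over $\{r>\eps\}$, whose outward normal in the coordinates $(x,u)$ is $N=(0,-e)$. The boundary integrand is
\begin{equation*}
 \omega_{ij}N^\top A_{ij}\nabla h_{ij}-N^\top\dv(A_{ij}\omega_{ij})+O(\eps^{2-n}),
\end{equation*}
where the last term comes from the drift. The first term is nonnegative, because $h_{ij}$ takes its maximum on the whole boundary and its gradient there is a nonnegative multiple of $N$. By \eqref{eq:flux}, the remaining terms equal
\begin{equation*}
 J_{ij}\zeta(x,x)w_i(x)w_j(x)\eps^{1-n}+O(\eps^{2-n}).
\end{equation*}
Using \eqref{eq:positiveflux} and \eqref{eq:adjoint}, we obtain
\begin{equation*}
 \sum_{i,j}\int_{(B_1\times B_1)\cap\{r>\eps\}}h_{ij}r^{1-n}\dd x\dd y\ge c-C\eps.
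\end{equation*}

As $\eps\downarrow0$, the function $h$ decreases to $\E e^{-\tau_0}$. Since $h\le1$, the region $\{r<\delta\}$ contributes at most $C\delta$. Removing this region for a small fixed $\delta$ shows that $\E e^{-\tau_0}\ge c$ under $\un_S\otimes\un_S$. Choose $T_1$ with $e^{-T_1}\le c/2$ and take $p_1=c/2$.
\end{proof}

\subsection{Matching the modes}
\label{sub:modes}

The positions may meet while the modes differ. To continue, we find a scale at which all modes communicate but some group of them is nearly closed.

Let $\gs$ be the standard Gaussian measure on $\R^n$. For bounded $V\ge0$, put
\begin{equation*}
 \kappa(V)=\inf\Big\{\int(\|\nabla\psi\|^2+V\psi^2)\dd\gs:\ \int\psi^2\dd\gs=1\Big\}.
\end{equation*}
A \emph{cut} of a local model on $S$ is a nonempty proper subset $H\subset S$. Its flow is
\begin{equation*}
 V_H=\sum_{i\in H,\ j\in S\setminus H}w_i\lambda_{ij}=V_{S\setminus H}.
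\end{equation*}

\begin{lemma}[Nearly closed cuts]
\label{lem:closed}
For all $T,\delta>0$ there is $\eps>0$ such that, if $\kappa(V)\le\eps$, every local model on any set $S$, started from $\un_S$, satisfies
\begin{equation*}
 \Pr\Big(\int_0^TV(X_t)\dd t>\delta\Big)\le\delta.
\end{equation*}
\end{lemma}

\begin{proof}
Choose $\psi\ge0$ of unit norm and energy at most $2\eps$. The Gaussian Poincar\'e inequality gives $\|\psi-1\|_{L^2(\gs)}\le2\sqrt\eps$. Let $Q_t$ be the contraction semigroup on $L^2(\gs)$ generated by $\Delta-x^\top\nabla-V$. The spectral theorem and Jensen's inequality give $\langle\psi,Q_t\psi\rangle\ge e^{-2\eps t}$. Hence
\begin{equation*}
 \langle1,Q_t1\rangle\ge e^{-2\eps t}-4\sqrt\eps.
\end{equation*}
By the Feynman-Kac formula, the integral of $V$ along the stationary Ornstein-Uhlenbeck process on $[0,t]$ tends to zero in probability as $\eps\to0$, uniformly in $V$.

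Let $\xi$ be Brownian motion with generator $\Delta$, started uniformly in $B_1$. Its law on $[0,t]$ is absolutely continuous with respect to that Ornstein-Uhlenbeck law, so the same conclusion holds for $\xi$.

Finally, remove the bounded drift of the local model by Girsanov's theorem, with a density whose moments are uniformly bounded. Then $X$ is a time change of such a $\xi$ with speed $\nu_{\sigma_t}$, and
\begin{equation*}
 \int_0^TV(X_t)\dd t\le\frac1{\min_i\nu_i}\int_0^{T\max_i\nu_i}V(\xi_t)\dd t.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}[Open cuts]
\label{lem:open}
Let $\eps,R>0$. Suppose a local model on $S$ has $\kappa(V_H)\ge\eps$ for every cut. From any state in $B_R\times S$, its law at time $2$ dominates $c\,\un_S$, where $c=c(\eps,R)>0$.
\end{lemma}

\begin{proof}
Let $\hat\mu$ be the probability measure proportional to $w_i(x)\gs(\mathrm dx)$, and put
\begin{equation*}
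 \cE(g)=\int\Big[\sum_i\|\nabla g_i\|^2+\sum_{i\ne j}w_i\lambda_{ij}(g_i-g_j)^2\Big]\dd\gs.
\end{equation*}
We first prove
\begin{equation}
 \Var_{\hat\mu}(g)\le C\cE(g).
 \label{eq:poincare}
\end{equation}
Order the means $\bar g_i=\int g_i\dd\gs$. Let $d$ be the largest gap between consecutive means, and let $H$ be the corresponding cut. Define
\begin{equation*}
 \psi=\Big(d-\sum_k|g_k-\bar g_k|\Big)^+.
\end{equation*}
Then $\psi\le|g_i-g_j|$ for $i\in H$ and $j\notin H$, and $\|\nabla\psi\|\le\sum_k\|\nabla g_k\|$. Hence $\eps\|\psi\|_{L^2(\gs)}^2\le C\cE(g)$. The Gaussian Poincar\'e inequality bounds each $\|g_k-\bar g_k\|_{L^2(\gs)}^2$ by $\cE(g)$. It follows that $d^2\le C\cE(g)$. All the means lie within $Md$ of one another, which proves \eqref{eq:poincare}.

We now apply Nash's argument in the form given in \cite{fs}. Let $p_t$ be the symmetric heat kernel relative to $w_i(x)\dd x$. The jump part of the Dirichlet form is nonnegative, so the Euclidean Nash inequality gives $p_t\le Ct^{-n/2}$. For $z\in B_R\times S$ and $\delta\in(0,1)$, set
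\begin{equation*}
 g_t=\log(p_t(z,\cdot)+\delta),\qquad G(t)=\int g_t\dd\hat\mu.
\end{equation*}
Integration by parts and detailed balance give
\begin{align*}
 G'={}&\int\nu_i\big(\|\nabla g_i\|^2+x^\top\nabla g_i\big)\dd\hat\mu\\
 &+\int\sum_{j\ne i}\lambda_{ij}\big[\cosh(g_j-g_i)-1\big]\dd\hat\mu\\
 \ge{}&-C+c\,\cE(g_t).
\end{align*}

For $t\le1$, at least half of the mass stays in a fixed ball, since the drift and diffusivity are bounded. Together with the upper bound on $p_t$, this shows that $g_t\ge-C$ on a set of $\hat\mu$-measure at least $c$ for $t\in[1/2,1]$. On this interval, \eqref{eq:poincare} therefore yields
\begin{equation*}
 G'\ge-C+c\,[(-C-G)^+]^2.
\end{equation*}
This Riccati inequality bounds $G(1)$ below independently of $G(1/2)$ and $\delta$. Let $\delta\downarrow0$. For $z,z'\in B_{\max\{R,1\}}\times S$, symmetry and Jensen's inequality give
\begin{equation*}
 p_2(z,z')\ge c\int p_1(z,\cdot)p_1(z',\cdot)\dd\hat\mu\ge ce^{-2C}.\qedhere
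\end{equation*}
\end{proof}

\begin{proposition}[Meeting of hybrid states]
\label{prop:local}
There are $p,T>0$ such that every local model on a favorable set $S$ has an elliptic coupling from $\un_S\otimes\un_S$ with $\Pr(\tau\le T)\ge p$.
\end{proposition}

\begin{proof}
We use induction on $|S|$. Lemma~\ref{lem:flux} covers singletons. Suppose that $p',T'$ work for all favorable proper subsets of $S$, and put $w_-=\min_iq_i/2$. By Lemma~\ref{lem:closed}, we can fix $\eps>0$ such that
\begin{equation}
 \E\Big[1-\exp\Big(-\frac1{w_-}\int_0^{T'}V(X_t)\dd t\Big)\Big]\le\frac{p'}4
 \label{eq:leak}
\end{equation}
for every uniformly started local model, whenever $\kappa(V)\le\eps$. Define
\begin{equation*}
 k(x,\ell)=\min_H\kappa\big(\ell^2V_H(x+\ell\,\cdot)\big).
\end{equation*}
This function is continuous, because $V_H$ is bounded and Lipschitz and $\int\|x\|\psi^2\dd\gs$ is bounded on bounded subsets of $H^1(\gs)$. Testing with $\psi=1$ gives $k(x,\ell)\le C_\lambda\ell^2$.

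\emph{Step 1: a nearly closed cut.}
Suppose $k(0,1)\le\eps$. One side $H$ of a minimizing cut is favorable. With probability at least $M^{-2}$, both copies start in $H$, and their conditional law is $\un_H\otimes\un_H$.

Run the coupling supplied by the induction for the model restricted to $H$. Attach to each copy an independent clock for the omitted jumps out of $H$, whose total rate is at most $V_H/w_-$. When one of these clocks first rings, perform that jump and continue independently. This is an elliptic coupling of the full model. By \eqref{eq:leak}, a clock rings before $T'$ with probability at most $p'/2$. Thus $\Pr(\tau\le T')\ge p'/(2M^2)$.

\emph{Step 2: a critical scale.}
Suppose $k(x,\ell)=\eps$ for some $\ell\le1$, and both copies lie within distance $R'\ell$ of $x$, in arbitrary modes. Zoom at $(x,\ell)$ and run the copies independently for two units of rescaled time. By Lemma~\ref{lem:open}, their law then dominates $c\,\un_S\otimes\un_S$. Step~1 applies to the zoomed model. The copies therefore meet within time $2+T'$ with probability at least $c(R')$.

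\emph{Step 3: reaching a critical scale.}
Choose $R$, independently of the model, so that the coupling of Lemma~\ref{lem:flux} brings the positions together inside $B_R$ by time $T_1$ with probability at least $p_1/2$. If $k(0,1)\le\eps$, use Step~1. If $k(x,1)=\eps$ for some $x\in B_R$, use Step~2 with $R'=R+1$.

In the remaining case, continuity gives $k(\cdot,1)>\eps$ on $B_R$. Each $x\in B_R$ then has a scale $\ell(x)\in(0,1)$ with $k(x,\ell(x))=\eps$. Finitely many of the open balls with center $x$ and radius $\ell(x)$ cover $B_R$. Use Lemma~\ref{lem:flux} first. If the positions meet in $B_R$, apply Step~2 with $R'=1$ in the first of these balls that contains the meeting point.

In all three cases, the time bound and the success probability are independent of the rates.
\end{proof}

\subsection{Separation of the jump clocks}
\label{sub:clocks}

We return to the process on $\Omega$. Fix $b\in C^2(\Omega)$ that is positive in the interior and equals the distance to $\partial\Omega$ near the boundary. It\^o's formula for $b(X_t)$ gives
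\begin{equation}
 \E K_T\le C(1+T).
 \label{eq:localtime}
\end{equation}
For a family $F_{ij}(x,y)$, write $\bar F=\sum_{i,j}\pi_i(x)\pi_j(y)F_{ij}$.

\begin{lemma}[Forced independence]
\label{lem:average}
Let $\eps,T>0$, and let the $F_{ij}$ be continuous on $\Omega^2\cap\{r\ge\eps\}$. There is a smooth $\Lambda\ge\gamma$ such that, for $\lambda_{ij}(x)=\Lambda(x)\pi_j(x)$, every co-adapted coupling satisfies
\begin{equation}
 \E\int_0^{T\wedge\tau_\eps}(F_{\sigma_t\tilde\sigma_t}-\bar F)(X_t,Y_t)\dd t\le1.
 \label{eq:average}
\end{equation}
\end{lemma}

\begin{proof}
By uniform approximation, it suffices to make the left side arbitrarily small for polynomial $F_{ij}$. Decompose
\begin{equation*}
 F_{ij}-\bar F=F^1_i+F^2_j+F^{12}_{ij},
\end{equation*}
where each term has mean zero in each of its mode indices, under $\pi(x)$ for $i$ and under $\pi(y)$ for $j$. Define the $C^2$ corrector
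\begin{equation*}
 \chi_{ij}=\frac{F^1_i}{\Lambda(x)}+\frac{F^2_j}{\Lambda(y)}+\frac{F^{12}_{ij}}{\Lambda(x)+\Lambda(y)}.
\end{equation*}
The sum of the two marginal jump operators sends $\chi$ to $-(F-\bar F)$.

At a simultaneous jump, the increment of $\chi$ differs from the sum of the two single increments by at most $4\|F^{12}\|_\infty/(\Lambda(x)+\Lambda(y))$. Such jumps have intensity at most $\min\{\Lambda(x),\Lambda(y)\}$. By It\^o's formula, \eqref{eq:cross}, and \eqref{eq:localtime}, the left side of \eqref{eq:average} is at most
\begin{align}
 &C(1+T)\|\chi\|_{C^2}\notag\\
 &\quad+4\|F^{12}\|_\infty\E\int_0^{T\wedge\tau_\eps}\frac{\min\{\Lambda(X_t),\Lambda(Y_t)\}}{\Lambda(X_t)+\Lambda(Y_t)}\dd t.
 \label{eq:corrector}
\end{align}

Cover $\Omega$ by finitely many grid cubes of diameter less than $\eps$, and number them. Let $A_\delta$ be the $\delta$-neighborhood of the grid hyperplanes. The expected time that either copy spends in $A_\delta$ before $T$ is $O(\delta)$, uniformly in the rates. To see this for one slab, apply It\^o's formula and \eqref{eq:localtime} to a convex function $g$ of the normal coordinate, with $g''\ge1$ on the slab and $|g'|\le2\delta$.

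Choose a smooth $\Lambda_0\ge1$ that equals $\delta^{-k}$ on the part of the $k$th cube outside $A_\delta$. Before $\tau_\eps$ the copies lie in different cubes. Outside $A_\delta$, the ratio in \eqref{eq:corrector} is therefore at most $\delta$. So, for $\Lambda=N\Lambda_0$, the second term in \eqref{eq:corrector} is $O(\delta)$ uniformly in $N$. For fixed $\delta$, the first term is $O(1/N)$. Choose $\delta$ small and then $N\ge\gamma$ large.
\end{proof}

\subsection{Reflection geometry}
\label{sub:barrier}

Let $\|\cdot\|_*$ denote the sum of the singular values. By \eqref{eq:cross}, the interior drift of $U(X_t,Y_t)$ under any co-adapted coupling is at most $F_{\sigma_t\tilde\sigma_t}[U]$, where
\begin{align}
 F_{ij}[U]={}&\nu_i\Delta_xU+\nu_j\Delta_yU+2s_is_j\|\nabla_x\nabla_yU\|_*\notag\\
 &+\max_k\|f_k\|_\infty\big(\|\nabla_xU\|+\|\nabla_yU\|\big).
 \label{eq:envelope}
\end{align}
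Reflection brings the copies closer, so it has the wrong sign for a barrier. An image term corrects this.

\begin{lemma}[Barrier]
\label{lem:barrier}
If $\Theta\le0$ on $\Omega$, there is $U\in C^2(\Omega^2\cap\{r>0\})$ such that
\begin{gather*}
 (-\log r)^+\le U\le C+2|\log r|,\\
 \bar F[U]\le C-1/r.
\end{gather*}
Its normal derivative in either variable is bounded on the corresponding boundary.
\end{lemma}

\begin{proof}
The hypothesis gives $n\ge3$ and $\bar s^2\le(1-2/n)\bar\nu$. The second-order part of $\bar F$ is the sublinear operator
\begin{equation*}
 \cN U=\bar\nu(x)\Delta_xU+\bar\nu(y)\Delta_yU+2\bar s(x)\bar s(y)\|\nabla_x\nabla_yU\|_*.
\end{equation*}
Direct differentiation and $2\bar s(x)\bar s(y)\le\bar s(x)^2+\bar s(y)^2$ give
\begin{align}
 r^2\cN(-\log r)&=2n\bar s(x)\bar s(y)-(n-2)[\bar\nu(x)+\bar\nu(y)]\notag\\
 &\le\Theta(x)+\Theta(y)\le0,\label{eq:log}\\
 r\,\cN(-r)&=-(n-1)[\bar\nu(x)+\bar\nu(y)-2\bar s(x)\bar s(y)]\notag\\
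 &\le-c.\label{eq:linear}
\end{align}

Define $\hat r\ge r$ by $\hat r^2=r^2+4b(x)b(y)$. We claim that
\begin{equation}
 \cN(-\log\hat r)\le C/\hat r.
 \label{eq:image}
\end{equation}
Only small $\hat r$ needs attention. In that case $b(x),b(y)=O(\hat r)$, and $N=\nabla b(x)$ is a unit vector. Put $P=I-2NN^\top$ and $\xi=x-y+2b(y)N$. Since $b(x)-b(y)=N^\top(x-y)+O(r^2)$, we have
\begin{align*}
 \hat r^2&=\|\xi\|^2+O(\hat r^3),&\nabla_x\nabla_y\hat r^2&=-2P+O(\hat r),\\
 \nabla_x\hat r^2&=2\xi,&\nabla_x^2\hat r^2&=2I+O(\hat r),\\
 \nabla_y\hat r^2&=-2P\xi+O(\hat r^2),&\nabla_y^2\hat r^2&=2I+O(\hat r).
\end{align*}
Up to $O(1/\hat r)$, the Hessian of $-\log\hat r$ at $(x,y)$ is therefore that of
\begin{equation*}
 (x',y')\mapsto-\log\|\xi+(x'-x)-P(y'-y)\|.
\end{equation*}
Because $P$ is orthogonal, the calculation \eqref{eq:log} applies to this function. This proves \eqref{eq:image}.

Set $U=C_0-\log r-\log\hat r-\beta r$. Combining \eqref{eq:log}-\eqref{eq:image} with the first-order terms gives
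\begin{equation*}
 \bar F[U]\le(C-c\beta)/r+C\beta.
\end{equation*}
Taking $\beta$ and then $C_0$ large proves the two displayed assertions. At $x\in\partial\Omega$ we have $\hat r=r$ and $\nabla b(x)=-\boldsymbol n(x)$. Hence
\begin{equation*}
 \boldsymbol n(x)^\top\nabla_x\log(r\hat r)=\frac{2[\boldsymbol n(x)^\top(x-y)-b(y)]}{r^2},
\end{equation*}
which is bounded by Taylor's formula. The term $\beta r$ has bounded gradient, and the argument in $y$ is symmetric.
\end{proof}

\subsection{Main result}

\begin{thm}[Sharp threshold]
\label{thm:main}
Under Assumption~\ref{ass:data},
\begin{equation*}
 \inf_{\lambda\in\cR}\eta_\star(\lambda)>0\quad\Longleftrightarrow\quad\max_{x\in\Omega}\Theta(x)>0.
\end{equation*}
More precisely:
\begin{enumerate}
\item[(i)] If $\max\Theta>0$, there is $\eta>0$ such that every $\lambda\in\cR$ has a certificate at rate $\eta$ that is a continuous metric. The metric may depend on $\lambda$.
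\item[(ii)] If $\max\Theta\le0$, then for every $\delta>0$ there is a smooth $\Lambda\ge\gamma$ such that the rates $\lambda_{ij}=\Lambda\pi_j$ have $\eta_\star(\lambda)\le\delta$.
\end{enumerate}
\end{thm}

\begin{proof}
Steps~1 and~2 prove (i), and Steps~3 and~4 prove (ii).

\emph{Step 1: coupling the reference process.}
By continuity, $\Theta(x_0)>0$ at an interior point $x_0$. Take $p,T$ from Proposition~\ref{prop:local}. Choose $R>1$ so that, in any local model, a copy started in $B_1$ leaves $B_R$ by time $T$ with probability at most $p/4$.

Fix a smooth compactly supported map $\Psi:\R^n\to\R^n$ that is the identity near $B_R$. For a small $\ell>0$ independent of $\lambda$, the coefficients
\begin{equation*}
 \pi_i(x_0+\ell\Psi(\cdot)),\qquad\ell^2\lambda_{ij}(x_0+\ell\Psi(\cdot))
\end{equation*}
define a local model on $\M$. On $B_R$ it agrees with the rescaled reference process.

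From any two states, run reference copies independently for time $T_0$. By \eqref{eq:doeblin}, their law dominates a fixed multiple of the rescaled law $\un_\M\otimes\un_\M$. Follow the coupling of Proposition~\ref{prop:local} until a copy leaves $x_0+\ell B_R$, and continue independently if this happens before they meet. The result is an elliptic coupling that meets by $T_2=T_0+\ell^2T$ with probability at least $c$.

\emph{Step 2: restoring the drifts.}
Before $\tau$, the covariance of $(W,\tilde W)$ per unit time is at least $(1-\varrho)I$. A uniformly bounded Girsanov shift on $[0,\tau\wedge T_2]$ therefore changes the drifts of both copies to $f$. By \eqref{eq:girsanov}, the original process has a co-adapted coupling with $\Pr(\tau\le T_2)\ge c$, uniformly in $\lambda$ and in the initial states.

Repeating the attempt gives $\Pr(\tau>kT_2)\le(1-c)^k$. Hence $\E e^{\eta\tau}\le2$ for some $\eta>0$ independent of $\lambda$. Lemma~\ref{lem:tometric} proves (i).

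\emph{Step 3: keeping the copies apart.}
Now assume $\Theta\le0$, and let $U$ be the barrier of Lemma~\ref{lem:barrier}. Let $T\ge1$ and $0<\eps<a<\min\{1,\operatorname{diam}\Omega\}$. Choose $\Lambda$ by applying Lemma~\ref{lem:average} to $F_{ij}[U]$.

Consider any co-adapted coupling with $r_0\ge a$. It\^o's formula, Lemma~\ref{lem:barrier}, \eqref{eq:localtime}, and \eqref{eq:average} give
\begin{align*}
 &\E\,U(X_{T\wedge\tau_\eps},Y_{T\wedge\tau_\eps})+\E\int_0^{T\wedge\tau_\eps}\frac{\mathrm dt}{r_t}\\
 &\qquad\le(C_1+2|\log a|)\,T,
\end{align*}
where $C_1$ does not depend on $T$, $\eps$, $a$, or $\Lambda$. Both terms on the left are nonnegative.

Fix $a$ so that $a(C_1+2|\log a|)\le1/4$. The expected time spent in $\{r<a\}$ before $T\wedge\tau_\eps$ is then at most $T/4$. Given $T$, choose $\eps$ so that $|\log\eps|\ge4(C_1+2|\log a|)T$. Since $U\ge|\log\eps|$ on $\{r=\eps\}$, this gives $\Pr(\tau_\eps\le T)\le1/4$. Consequently,
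\begin{equation}
 \int_0^T\Pr(r_t\ge a)\dd t\ge T/2.
 \label{eq:apart}
\end{equation}

\emph{Step 4: excluding every cost.}
Let $\cost$ be a certificate at rate $\eta>0$ for these rates. On the compact set $\{r\ge a\}\subset\X^2$, it attains a positive minimum $\cost_a$. Start the coupling of Lemma~\ref{lem:tocoupling} at a minimizer. Then
\begin{equation*}
 \cost_a\Pr(r_t\ge a)\le\E\,\cost(Z_t,\tilde Z_t)\le e^{-\eta t}\cost_a.
\end{equation*}
Integration and \eqref{eq:apart} yield $T/2\le1/\eta$. Thus $\eta_\star(\lambda)\le2/T$. Since $T$ is arbitrary, (ii) follows.
\end{proof}

\subsection{Consistency checks and special cases}

Every individual $\lambda\in\cR$ has $\eta_\star(\lambda)>0$. By \eqref{eq:doeblin}, independent copies reach a small ball in a common mode with probability bounded below. The reflection coupling in the proof of Lemma~\ref{lem:tometric} then succeeds with probability at least $1/2$. The radius of that ball depends on $\lambda$, and Theorem~\ref{thm:main} decides whether this dependence must affect the rate.

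If all modes have the same positive diffusivity $\nu$, then $\Theta=2\nu$. Hence, for the model of \cite{zz} on a compact domain with $\nu>0$ and rates in $\cR$, a suitable metric contracts at a rate independent of the Lipschitz constants of the jump rates. If $n\le2$, then $\Theta>0$ for all diffusivities.

For general $n$, put $\theta=(s_{\max}-s_{\min})/(s_{\max}+s_{\min})$. The Kantorovich inequality gives
\begin{equation*}
 \sup_\pi\frac{\Var_\pi(s)}{\E_\pi\nu}=\theta^2.
\end{equation*}
Thus every profile is in case (i) if $\theta^2<2/n$, and some constant profile is in case (ii) if $\theta^2>2/n$. In high dimension, a relative contrast of order $n^{-1/2}$ already rules out a uniform certificate rate.

As an example, take $f=0$, $(\nu_1,\nu_2)=(1,4)$, and $\pi=(1/2,1/2)$. By the Payne-Weinberger inequality \cite{pw}, every system in $\cR$ has spectral gap at least $\min\{\gamma,9/(\operatorname{diam}\Omega)^2\}$, in every dimension. Here $\Theta=5-n/4$, so a uniform certificate rate exists exactly when $n\le19$. By comparison, reflection coupling with the modes frozen at $(1,2)$ gives a Bessel process of dimension $1+(n-1)/9$ in free space. It reaches zero only when $n\le9$.

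\section{Conservatism of Co-Adapted Coupling without Switching}

Spatial oscillation of a single diffusion coefficient can take the place of the jump clocks. On the whole space, infinitely many scales are available, and one fixed equation then excludes every successful co-adapted coupling.

\begin{thm}[No successful co-adapted coupling]
\label{thm:plain}
Let $n\ge3$ and $0<s_-<s_+$, and suppose that $\theta=(s_+-s_-)/(s_++s_-)$ satisfies $\theta^2>2/n$. There is $\varsigma\in C^\infty(\R^n;[s_-,s_+])$ such that the diffusion
\begin{equation*}
 \dd X_t=\sqrt2\,\varsigma(X_t)\dd W_t
\end{equation*}
satisfies $\|\delta_xP_t-\delta_yP_t\|_{\rm TV}\to0$ for all $x,y$, while no co-adapted coupling from $x\ne y$ is successful. No uniform bound on the derivatives of $\varsigma$ is asserted.
\end{thm}

\begin{proof}
For any smooth $\varsigma$ with values in $[s_-,s_+]$, the Krylov-Safonov estimate \cite{ks} gives
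\begin{equation*}
 |P_t\varphi(x)-P_t\varphi(y)|\le C\big(\|x-y\|/\sqrt t\big)^{\beta}\|\varphi\|_\infty
\end{equation*}
for some $\beta>0$. This proves the total-variation statement. It remains to choose $\varsigma$.

\emph{Step 1: the averaged barrier.}
Consider the law on $\{s_-,s_+\}$ with weights proportional to $(s_+,s_-)$. Its squared mean divided by its second moment is $1-\theta^2<1-2/n$. By approximation, there is a smooth $1$-periodic $\phi:\R\to[s_-,s_+]$ with
\begin{equation*}
 n\bar s^2<(n-2)\bar\nu.
\end{equation*}
Here $\bar s$ and $\bar\nu$ are the means of $\phi$ and $\phi^2$ under the probability measure proportional to $\phi(u)^{-2}\dd u$ on $[0,1]$. Call a periodic function \emph{centered} if it has mean zero under this measure.

Fix $\alpha>0$ with $(\alpha+2-n)\bar\nu+(\alpha+n)\bar s^2\le0$, and put
\begin{equation*}
 g(s)=(\alpha+2-n)(s^2-\bar\nu)+2(\alpha+n)\bar s(s-\bar s).
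\end{equation*}
As in \eqref{eq:envelope}, the drift of $r_t^{-\alpha}$ under any co-adapted coupling is at most $\alpha r^{-\alpha-2}$ times
\begin{equation*}
 (\alpha+2-n)[\varsigma(x)^2+\varsigma(y)^2]+2(\alpha+n)\varsigma(x)\varsigma(y).
\end{equation*}
By the choice of $\alpha$, this drift is bounded above by
\begin{align}
 \alpha r^{-\alpha-2}\big[&g(\varsigma(x))+g(\varsigma(y))\notag\\
 &+2(\alpha+n)(\varsigma(x)-\bar s)(\varsigma(y)-\bar s)\big].
 \label{eq:residual}
\end{align}
Both $g\circ\phi$ and $\phi-\bar s$ are centered.

\emph{Step 2: the coefficient.}
Each copy is a time change of Brownian motion with speed bounded below. The Newtonian potential therefore gives
\begin{equation}
 \E\int_0^\infty\ind_A(X_t)\dd t\le C|A|^{2/n},
 \label{eq:green}
\end{equation}
uniformly in $\varsigma$ and in the starting point.

Tile $\R^n$ by cubes $I_1,I_2,\ldots$ of diameter less than $1$. Choose smooth cutoffs $0\le\zeta_k\le\zeta_k'\le1$, compactly supported in the interior of $I_k$, with $\zeta_k'=1$ on the support of $\zeta_k$. We can make the volume of $A=\{\sum_k\zeta_k\ne1\}$ as small as we wish. For scales $\eps_k\in(0,1)$ to be chosen, define
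\begin{equation*}
 \varsigma(x)=s_-+\sum_k\zeta_k'(x)\big[\phi(x_1/\eps_k)-s_-\big].
\end{equation*}

\emph{Step 3: choosing the scales.}
Before $\tau_1=\inf\{t:r_t\le1\}$, the copies lie in different cubes. Up to an error bounded by $C(\ind_A(x)+\ind_A(y))$, expression \eqref{eq:residual} is then a sum over $k$ of four terms. Two have the form $G(x_1/\eps_k)H(x,y)$, with either
\begin{equation*}
 G=g\circ\phi,\qquad H=\alpha r^{-\alpha-2}\zeta_k(x),
\end{equation*}
or $G=\phi-\bar s$ and
\begin{equation*}
 H=2\alpha(\alpha+n)r^{-\alpha-2}\zeta_k(x)\sum_{l<k}\zeta_l(y)(\varsigma(y)-\bar s).
\end{equation*}
The other two are obtained by exchanging $x$ and $y$. By \eqref{eq:green}, we can fix the cutoffs so that the error has expected time integral at most $1/8$.

Each $H$ has a finite $C^2$ norm on $\{r\ge1\}$, and this norm is determined once $\eps_1,\ldots,\eps_{k-1}$ are fixed. Since $G$ is centered, there is a smooth periodic $\chi$ with $\phi^2\chi''=G$. Apply It\^o's formula to $\eps_k^2\chi(x_1/\eps_k)H(x,y)$. Its drift is
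\begin{equation*}
 G(x_1/\eps_k)H(x,y)+O\big(\eps_k\|H\|_{C^2}\big)\ind_{I_k}(x).
\end{equation*}
By \eqref{eq:green}, the expected integral of $G(x_1/\eps_k)H$ up to $t\wedge\tau_1$ is $O(\eps_k\|H\|_{C^2})$. This bound is uniform in $t$, in the starting points, and in the coupling.

Choose the $\eps_k$ successively so that the four terms with index $k$ contribute at most $2^{-k-3}$ in total. Summing over $k$ gives $\E\,r_{t\wedge\tau_1}^{-\alpha}\le r_0^{-\alpha}+1/4$ for $r_0\ge1$. Hence
\begin{equation}
 \Pr(\tau_1<\infty)\le1/2\qquad\text{whenever }r_0\ge4^{1/\alpha}.
 \label{eq:escape}
\end{equation}

\emph{Step 4: arbitrary starting points.}
Suppose that a co-adapted coupling from $(x,y)$ is successful. Apply \eqref{eq:escape} conditionally at the first time when $r_t\ge4^{1/\alpha}$. It shows that, almost surely, this time does not precede the meeting. Thus $X_{t\wedge\tau}-Y_{t\wedge\tau}$ is a bounded martingale with limit zero, which forces $x=y$.
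\end{proof}

For $n=3$, the hypothesis is $s_+/s_->5+2\sqrt6$, so the range $[1,10]$ suffices. In the other direction, reflection coupling succeeds for every smooth $\varsigma$ with values in $[s_-,s_+]$ when $(n-1)\theta^2<1$, by the criteria of \cite{lr,chenli}. The restriction $n\ge3$ is therefore necessary, and the condition on $\theta^2$ is optimal within a factor of two.

\section{Conclusion}

For scalar mode-dependent diffusivities and reversible switching with a fixed equilibrium profile, the sign of $\max\Theta$ decides whether transport certificates can be uniform in the jump rates. When it is positive, a flux identity that does not involve the rates brings two copies together. Otherwise, clocks of very different speeds force the modes to be nearly independent, and no choice of cost compensates for the remaining transverse noise. The laws converge uniformly in both cases. For $n\ge3$ and large enough contrast, the same obstruction rules out successful co-adapted couplings for a smooth uniformly elliptic diffusion.

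The metric in Theorem~\ref{thm:main} is defined through an optimal coupling problem, and we have not made it or its rate explicit. The exact thresholds for nonreversible switching and for anisotropic covariances remain open. So does the range $1/(n-1)<\theta^2\le2/n$ in Theorem~\ref{thm:plain}.

\end{document}
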